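\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{\bf Inference for Directional Spatial and Spatiotemporal GARCH Models without Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial GARCH models describe local clusters of risk, but their estimators have been justified only under stationarity or similar stability conditions. We remove such conditions for directional models with one sparse weight matrix and i.i.d.\ errors that have a finite fourth moment and a finite logarithmic second moment. The decisive quantity is the depth, that is, the length of the longest chain of spill-overs among the $n$ sites. Suppose that the depth is $o(\sqrt n)$, and that either the samples are nested or the number of sites without predecessors diverges. Then the usual $t$ and Wald statistics for the ARCH and GARCH coefficients have their standard limits for all $\rho>0$ and $0<\lambda<1$, including integrated and explosive fields. This holds for quasi-maximum likelihood and for non-linear least squares. The order $\sqrt n$ is sharp: we construct a Gaussian panel of that depth in which a $t$ statistic is not asymptotically standard normal. The square grid with directional Rook weights also has this critical depth, and we prove that the standard limits nevertheless hold there. The proofs do not require the information matrix to converge.
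\end{abstract}

\section{Introduction}

GARCH models have been carried over from time series to spatial and spatiotemporal data in several ways; see Otto et al.\ (2023) for a review. In the spatial GARCH model of Otto and Schmid (2021), the volatility at a site depends linearly on the squared observations and the volatilities at its neighbours. These authors estimate the model by non-linear least squares. They simulate its directional version on a square grid, with coefficients whose sum ranges from $0.4$ to $1.6$. Their consistency theorem assumes that the average squared deviation of the log-volatility from its mean tends to zero, so that the volatility is asymptotically non-random. It gives no limiting distribution. This leaves open when standard errors for the model can be trusted.

The available distribution theory rests on stability. H{\o}lleland and Karlsen (2020) treat a stationary spatiotemporal model on a torus, Zhou et al.\ (2020) a stationary network model, and Pan and Pan (2024) a growing network with near-epoch dependence. For a single GARCH(1,1) series, in contrast, Jensen and Rahbek (2004) and Francq and Zako\"{\i}an (2012) showed that the two dynamic coefficients have asymptotically normal estimators even in the explosive case. We know of no corresponding result for fields.

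The time-series proof does not extend. In an explosive series, the ratio of consecutive volatilities is asymptotically a function of one error, so the information obeys an ergodic theorem. In a field, the volatility is a sum over many paths. It is a partition function of a directed polymer (see Comets 2017), and neighbouring ratios can depend on very distant errors. Even in the plane, the convergence results of Janjigian and Rassoul-Agha (2020) for such ratios require regularity of the limiting free energy.

In this paper, we obtain asymptotic normality without a law of large numbers for the information. The score is mixed normal as soon as the total influence of the individual errors on the normalized information is $o(\sqrt n)$. This influence is bounded by a multiple of the depth of the network, however explosive the field may be. We then show that the resulting threshold is sharp, and we settle the square grid, which lies exactly at the threshold.

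Several ideas in the proofs have antecedents. The exponential martingale is a variant of that of McLeish (1974). The scale $\sqrt n$ for influences is familiar from correlations with majority functions (Benjamini et al.\ 1999), and Nourdin et al.\ (2016) give derivative criteria for mixed normal limits on Wiener space. For the grid we adapt the fluctuation argument of Newman and Piza (1995). The counterexample uses the distinction between locally quadratic and locally mixed normal likelihoods (Le Cam and Yang 2000) and a lower-tail argument from Carmona and Hu (2002).

Section 2 introduces the model, and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Appendix.

\section{Directional Spatial and Spatiotemporal GARCH Models}

\subsection{General Approach}

Let $W=(w_{ij})$ be a known, non-negative, strictly lower triangular $n\times n$ matrix, which may change with $n$. We observe
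\begin{equation}\label{model}
Y_i=\sqrt{h_i}\,\eps_i,\qquad h_i=\alpha_0+\sum_j w_{ij}\,(\rho_0Y_j^2+\lambda_0h_j),\qquad i=1,\dots,n .
\end{equation}
Site $j$ is a \emph{parent} of $i$ if $w_{ij}>0$. The \emph{depth} is $d_n=\max\{k:W^k\ne0\}$. Write $\vt=(\rho,\lambda,\alpha)'$ and $\beta=(\rho,\lambda)'$. Limits are taken along any sequence of sample sizes $n\to\infty$. The following assumptions hold throughout.

\begin{itemize}
\item[(A1)] The errors are i.i.d., with a law that does not depend on $n$. They satisfy $E\eps_i^2=1$, $0<\operatorname{Var}(\eps_i^2)<\infty$ and $E(\log\eps_i^2)^2<\infty$.
\item[(A2)] The row sums of $W$ are at most one. There are constants $\Delta<\infty$ and $\underline w>0$ such that each row and column has at most $\Delta$ non-zero entries, and $(W^2\one)_i\ge\underline w$ for at least $\underline w\,n$ sites.
\item[(A3)] The true parameter $\vt_0$ is an interior point of a compact box $\Theta\subset(0,\infty)\times(0,1)\times(0,\infty)$.
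\end{itemize}

The last part of (A2) serves to identify the parameters. No restriction is placed on $\rho_0+\lambda_0$, and the weights need not be homogeneous. We call the samples \emph{nested} if $w_{ij}$ does not depend on $n$.

\subsection{Examples}

\begin{example}[Spatiotemporal panel]\label{ex:panel}
Let $p$ units be observed over $L\ge3$ periods. Each unit depends on the preceding period through a row-standardized $p\times p$ matrix with boundedly many non-zero entries per row and column. Then $n=pL$ and $d_n=L-1$, and the $p$ sites of the first period have no parents. Here $d_n=o(\sqrt n)$ means $L=o(p)$.
\end{example}

\begin{example}[Directional Rook weights]\label{ex:rook}
Let the sites be $\{1,\dots,L\}^q$. The parents of $s$ are those of $s-e_1,\dots,s-e_q$ that lie in the cube. Their weights are bounded away from zero, with row sums at most one. Then $d_n=q(L-1)$, which is $o(\sqrt n)$ for $q\ge3$ and of order $\sqrt n$ for $q=2$. The case $q=2$ is the simulation design of Otto and Schmid (2021).
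\end{example}

\section{Statistical Inference}

\subsection{Parameter Estimation}

Put $Y^{(2)}=(Y_i^2)_i$ and $h(\vt)=(I-\lambda W)^{-1}(\alpha\one+\rho WY^{(2)})$. Let $\hat\vt$ be a measurable minimizer over $\Theta$ of either
\[
\sum_i\Big\{\log h_i(\vt)+\frac{Y_i^2}{h_i(\vt)}\Big\}
\qquad\text{or}\qquad
\frac12\sum_i\Big\{\log\frac{Y_i^2}{h_i(\vt)}-E\log\eps_1^2\Big\}^2 .
\]
The first criterion gives the quasi-maximum likelihood estimator (QMLE). The second gives the least-squares estimator of Otto and Schmid (2021), for which $E\log\eps_1^2$ is taken as known. Set $\eta_i=\eps_i^2-1$ in the first case and $\eta_i=\log\eps_i^2-E\log\eps_1^2$ in the second, and let $\sigma^2=E\eta_i^2$. Define $\hat\eta_i$ by replacing $\eps_i^2$ with $Y_i^2/h_i(\hat\vt)$. The usual covariance estimate is
\[
\hat V=\Big(\frac1n\sum_i\hat\eta_i^2\Big)J(\hat\vt)^{-1},\qquad
J(\vt)=\sum_iD_i(\vt)D_i(\vt)',\qquad D_i(\vt)=\nabla\log h_i(\vt).
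\]
Let $\hat V_{\beta\beta}$ be its upper left $2\times2$ block. The information about the intercept is measured by $H=\sum_ih_i^{-2}$. Theorems \ref{th:rate}--\ref{th:plane} apply to both estimators.

\begin{theorem}\label{th:rate}
If $d_n=o(n)$, or if $\rho_0+\lambda_0<1$, then
\[
\sqrt n\,(\hat\beta-\beta_0)=O_p(1),\qquad \sqrt H\,(\hat\alpha-\alpha_0)=O_p(1).
\]
\end{theorem}

In an explosive field $H$ may stay bounded. The theorem then makes no consistency claim for $\hat\alpha$.

\subsection{Networks of Small Depth}

We say that \emph{standard inference on $\beta$ is valid} if, for every non-zero $g\in\mathbb R^2$,
\[
\frac{g'(\hat\beta-\beta_0)}{(g'\hat V_{\beta\beta}\,g)^{1/2}}\tod \mathcal N(0,1)
\qquad\text{and}\qquad
(\hat\beta-\beta_0)'\hat V_{\beta\beta}^{-1}(\hat\beta-\beta_0)\tod\chi^2_2 .
\]

\begin{theorem}\label{th:main}
Suppose that $d_n=o(\sqrt n)$, or that $\rho_0+\lambda_0<1$.
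\begin{itemize}
\item[a)] Let $H\to\infty$ in probability, as is the case if the number of sites without parents diverges. Then standard inference on $\beta$ is valid. Moreover, $(\hat\alpha-\alpha_0)/\hat V_{33}^{1/2}\tod\mathcal N(0,1)$ and $(\hat\vt-\vt_0)'\hat V^{-1}(\hat\vt-\vt_0)\tod\chi^2_3$.
\item[b)] If the samples are nested, then standard inference on $\beta$ is valid, whatever the behaviour of $H$.
\end{itemize}
\end{theorem}

Part a) covers Example \ref{ex:panel} with $L=o(p)$. Part b) covers Example \ref{ex:rook} in every dimension $q\ge3$ when the weights do not depend on $L$. In both cases, the same confidence intervals apply to stable, integrated and explosive fields.

\subsection{Networks of Critical Depth}

At depth of order $\sqrt n$, the answer depends on the network.

\begin{theorem}\label{th:plane}
In Example \ref{ex:rook} with $q=2$, standard inference on $\beta$ is valid for every $\vt_0$ satisfying (A3). The weights may vary from site to site and with $n$.
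\end{theorem}

\begin{theorem}\label{th:sharp}
Let the errors be standard normal and $\vt_0=(0.4,0.8,1)'$. There is a sequence of matrices satisfying (A2), with $d_n\le\sqrt n$ and a diverging number of sites without parents, for which the QMLE $t$ statistic for $\rho+\lambda$ converges in law to a distribution with non-zero mean.
\end{theorem}

Thus $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in Theorem \ref{th:main}a).

\section{Discussion and Conclusions}

For directional spatial GARCH models, a condition on the known weight matrix can replace stationarity assumptions on the unknown parameter. The threshold has a simple explanation. A parameter change of size $n^{-1/2}$ moves each log-volatility by at most a multiple of $d_n/\sqrt n$. Below the threshold, the information does not react to such a change. At the threshold it can react, as in a unit-root model. On the square grid it does not, because the paths that feed neighbouring sites merge.

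We have assumed triangular weights, one matrix for both dynamic terms, and observation of all sites of the model. We do not treat simultaneous weights or the boundary values $\rho_0=0$ and $\lambda_0=0$. When $\rho_0+\lambda_0\ge1$, normality for Queen weights in the plane and for general long panels is not covered either. Whether $J(\vt_0)/n$ converges on homogeneous explosive lattices is not decided here.

\section{Appendix}
\section*{Proofs}

Quantities without an argument are evaluated at $\vt_0$. The letters $c,C$ denote positive constants that do not depend on $n$ and can be chosen locally uniformly in $\vt_0$. A quantity indexed by $i$ is \emph{predictable} if it depends only on $\eps_1,\dots,\eps_{i-1}$. A statement such as $X_n=o_p(1)$ holds \emph{on} events $E_n$ if it holds for $X_n1_{E_n}$. Put
\[
A_i=\rho_0\eps_i^2+\lambda_0,\qquad S=\sum_i\eta_iD_i,\qquad N=\operatorname{diag}(\sqrt n,\sqrt n,\sqrt H),
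\]
\[
T=N^{-1}S,\qquad \Gamma=N^{-1}JN^{-1},\qquad \omega_i=\frac1n+\frac1{Hh_i^2}.
\]
Note that $\sum_i\omega_i=2$ and $c\le H\le Cn$.

\subsection*{A backward walk}

Given the errors, consider the following walk. At site $i$ it stops with probability $\alpha_0/h_i$. It makes an \emph{ARCH step} to $j$ with probability $\rho_0w_{ij}Y_j^2/h_i$, and a \emph{GARCH step} to $j$ with probability $\lambda_0w_{ij}h_j/h_i$. By \eqref{model}, these probabilities sum to one. Write $\sP_i,\sE_i$ for the walk started at $i$. A complete trajectory has probability $\alpha_0/h_i$ times a product with one factor for each step $k\to j$, namely $\rho_0w_{kj}\eps_j^2$ or $\lambda_0w_{kj}$ according to its type.

Let $\Pi$ be the set of sites entered, and let $M$ be the length of the initial run of GARCH steps. Let $\mathcal A$ be the event that this run ends with an ARCH step. Expanding $(I-\lambda W)^{-1}$ gives
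\begin{equation}\label{rep}
r_i(\vt):=\frac{h_i(\vt)}{h_i}=\sE_i\Big[\Big(\frac\lambda{\lambda_0}\Big)^M\Big(\frac\rho{\rho_0}1_{\mathcal A}+\frac\alpha{\alpha_0}1_{\mathcal A^c}\Big)\Big],
\qquad
D_i=\sE_i\Big(\frac{1_{\mathcal A}}{\rho_0},\frac M{\lambda_0},\frac{1_{\mathcal A^c}}{\alpha_0}\Big)' .
\end{equation}

Define $\tau_n^2=E\sum_i\omega_i\sE_i|\Pi|^2$. Clearly $\tau_n\le\sqrt2\,d_n$. Also $E\sP_i(|\Pi|=k)\le(\rho_0+\lambda_0)^k$. If $\rho_0+\lambda_0<1$, splitting at $k=C\log n$ therefore gives $\tau_n=O(\log n)$. So it suffices to prove Theorem \ref{th:rate} when $\tau_n=o(n)$, and Theorem \ref{th:main} when $\tau_n=o(\sqrt n)$.

\begin{lemma}\label{l:geo}
There is $\theta<1$ such that $E\sP_i(M\ge m)\le\theta^m$ and $E\sum_i\omega_i\sP_i(M\ge m)\le2\theta^m$ for all $m$.
\end{lemma}

\begin{proof}
For a chain of parents $\pi=(j_0,\dots,j_m)$ with $j_0=i$, the probability that the first $m$ steps follow $\pi$ is
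\[
p_\pi=\frac{h_{j_m}}{h_i}\prod_{k=1}^mw_{j_{k-1}j_k}A_{j_k},
\qquad\text{and}\qquad
\sP_i(M\ge m)=\sum_\pi p_\pi\prod_{k=1}^m\frac{\lambda_0}{A_{j_k}}.
\]
Every $h_l$ is affine in every $A_j$, with non-negative coefficients. Hence $A_j/h_i$ and $1/H$ are non-decreasing in $A_j$. Also, $h_{j_m}$ does not depend on $A_{j_1},\dots,A_{j_m}$. It follows that $\omega_ip_\pi\prod_kA_{j_k}^2$ is non-decreasing in these $m$ variables.

Reweight the law of each of them by $A^{-2}$. Under a product measure, an increasing and a decreasing function are negatively correlated (Harris 1960). Thus
\[
E\Big[\omega_ip_\pi\prod_k\frac{\lambda_0}{A_{j_k}}\Big]\le\theta^mE[\omega_ip_\pi],\qquad\theta=\frac{\lambda_0EA_1^{-3}}{EA_1^{-2}}<1 .
\]
Sum over $\pi$ and $i$. The same argument with $\omega_i$ replaced by $1$ gives the first bound.
\end{proof}

Put $z_i=\log r_i(\vt)$. After subtracting its value at $\vt_0$, the criterion becomes
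\[
Q(\vt)=\sum_ia(z_i)-R(\vt),\qquad R(\vt)=\sum_i\eta_i\,b(z_i).
\]
Here $a(z)=z+e^{-z}-1$ and $b(z)=1-e^{-z}$ for the QMLE, while $a(z)=z^2/2$ and $b(z)=z$ for least squares.

Let $\Theta_0=\{\vt\in\Theta:|\log(\lambda/\lambda_0)|\le\kappa_0\}$. On $\Theta_0$, by \eqref{rep} and Jensen's inequality, $r_i$, $1/r_i$ and the derivatives of $r_i$ up to order three are at most $C\sE_ie^{2\kappa_0M}$. Moreover, $\partial_\alpha r_i=((I-\lambda W)^{-1}\one)_i/h_i$ does not depend on $\alpha$, and it is at most $C/h_i$ together with its first two derivatives. Take for $B_i\ge1$ a large multiple of a sufficiently high fixed power of $\sE_ie^{2\kappa_0M}$, and then take $\kappa_0$ small. By Lemma \ref{l:geo} we obtain the following.

\begin{itemize}
\item[(B)] The $B_i$ are predictable and $E\sum_i\omega_iB_i^8\le C$. On $\Theta_0$ we have $r_i\le B_i$. Every partial derivative of order one to three of $z_i$, $a(z_i)$ or $b(z_i)$ that contains $\alpha$ at least $l$ times is bounded there by $B_ih_i^{-l}$.
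\end{itemize}

In particular, $\Gamma$ and $T_\beta$ are tight. We also need that, for predictable $g_i$ with values in a Hilbert space,
\begin{equation}\label{mart}
\Big\|\sum_i\eta_ig_i\Big\|=O_p(1)\Big(1+\sum_i\|g_i\|^2\Big)^{3/4}.
\end{equation}
Indeed, if the bracket lies in $[2^{k-1},2^k)$, the sum equals a stopped martingale with second moment at most $\sigma^22^k$. The probability that this happens and that the norm exceeds $K2^{3(k-1)/4}$ is at most $CK^{-2}2^{-k/2}$, which is summable in $k$. The same holds with $|\eta_i|-E|\eta_i|$ in place of $\eta_i$.

\subsection*{Influence of the errors on the information}

Define the bounded vectors $\xi_i=((WY^{(2)})_i,(Wh)_i,1)'/h_i$ and the matrix $\Xi=\sum_i\xi_i\xi_i'$. For a set $U$ of sites, a superscript $U$ means that the errors in $U$ are replaced by zero. We write $v$ for $\{v\}$. Put $x_U=\prod_{u\in U}A_u/\lambda_0$, so that $1\le h_i/h_i^U\le x_U$, and
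\[
\iota(U)=\log\frac{H^U}{H}+\sum_{X\in\{J,\Xi\}}\big\|(N^U)^{-1}(X-X^U)(N^U)^{-1}\big\| .
\]

\begin{lemma}\label{l:inf}
\begin{itemize}
\item[a)] $\sum_vE[(1+|\eta_v|)\iota(v)]\le C\tau_n$ and $\sum_vE[(1+|\eta_v|)\iota(v)/h_v]\le C$.
\item[b)] Let $U_1,\dots,U_n$ have at most $k$ elements each, and let each site lie in at most $k$ of them. Then $\sum_iE\iota(U_i)\le C_k\tau_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|U|\le k$ and
\[
\mu(U)=\sum_i\omega_i\,\sE_i\big[(1+M+\sE_iM)^2;\ \Pi\cap U\ne\emptyset\big].
\]
We first show that
\begin{equation}\label{iota}
\iota(U)\le C\,x_U\,\mu(U)^U .
\end{equation}
By the product formula for trajectories, $(h_i/h_i^U)\sP_i=\sP_i^U+\nu_i$, where the measure $\nu_i$ is carried by the trajectories with an ARCH step into $U$. Changing these steps into GARCH steps does not decrease $M$. Hence, with $\tilde M=1+M+\sE_i^UM$,
\[
|\nu_i|\le\int\tilde M^2d\nu_i\le x_U\,\sE_i^U[\tilde M^2;\ \Pi\cap U\neq\emptyset],
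\]
where $|\nu_i|=h_i/h_i^U-1$ is the total mass. Jensen's inequality gives $\log(H^U/H)\le2\sum_i\omega_i^U|\nu_i|$.

Both $D_i$ and $\xi_i$ have the form $(\sE_i\varphi,\ c_i/h_i)$. Here $c_i$ is bounded and non-random, and $\varphi$ is a function of the trajectory with $|\varphi|\le C(1+M)$. We have
\[
\sE_i\varphi-\sE_i^U\varphi=\frac{\int(\varphi-\sE_i^U\varphi)\,d\nu_i}{1+|\nu_i|},\qquad
\frac1{h_i^U}-\frac1{h_i}=\frac1{h_i^U}\,\frac{|\nu_i|}{1+|\nu_i|}.
\]
After multiplication by $(N^U)^{-1}$, the vector with superscript $U$ therefore has norm at most $C(\omega_i^U)^{1/2}(1+\sE_i^UM)$. Its change has norm at most $C(\omega_i^U)^{1/2}(1+|\nu_i|)^{-1}\int\tilde Md\nu_i$. By the Cauchy--Schwarz inequality, its outer product changes by at most $C\omega_i^U\int\tilde M^2d\nu_i$. This proves \eqref{iota}.

The event $\{\max_{u\in U}\eps_u^2\le2\}$ has probability at least $2^{-k}$. On it, $\sP_i^U\le C_k\sP_i$ and $\omega_i^U\le C_k\omega_i$. Consequently $E[g\,\mu(U)^U]\le C_kE[g\,\mu(U)]$ for every $g\ge0$ that does not depend on the errors in $U$. Since $E[(1+|\eta_v|)A_v]<\infty$ and $\mu(U)\le\sum_{v\in U}\mu(v)$, it remains to bound $E\sum_vg_v\mu(v)$ for $g_v=1$ and for $g_v=\alpha_0/h_v$. By Cauchy--Schwarz and Lemma \ref{l:geo},
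\[
E\sum_vg_v\mu(v)\le C\Big\{E\sum_i\omega_i\sE_i\Big(\sum_{v\in\Pi}g_v\Big)^2\Big\}^{1/2}.
\]
For $g_v=1$ this is $C\tau_n$. For $g_v=\alpha_0/h_v$, the mean $\sE_i\sum_{v\in\Pi}g_v$ is the probability of stopping after at least one step, so it is at most one. By the Markov property, the second moment is at most three.
\end{proof}

With $\delta=\vt-\vt_0$, the recursions for $h(\vt)$ and $h$ give
\[
\delta'\xi_i=(r_i-1)-\lambda\sum_j\frac{w_{ij}h_j}{h_i}(r_j-1).
\]
The left side is bounded, $w_{ij}h_j/h_i\le1/\lambda_0$, and $W$ is sparse. Therefore
\begin{equation}\label{ident}
\delta'\Xi\delta\le C\sum_i(z_i^2\wedge1)\le C\sum_ia(z_i)\qquad\text{for all }\vt\in\Theta .
\end{equation}
Letting $\delta\to0$ shows that $\Xi\le CJ$.

\begin{lemma}\label{l:rank}
If $\tau_n=o(n)$, then the inverses of $\tilde\Xi=N^{-1}\Xi N^{-1}$ and of $\Gamma$ exist with probability tending to one and are tight.
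\end{lemma}

\begin{proof}
Let $\mathcal I=\{i:(W^2\one)_i\ge\underline w\}$, and let $U=U_i$ consist of the parents and grandparents of $i$. We claim that, for all $i\in\mathcal I$, all $y\in\mathbb R^3$ and all values of the errors outside $U$,
\begin{equation}\label{local}
P\big(|y'\xi_i|\ge c|y_\beta|\ \big|\ \eps_u,\ u\notin U\big)\ge c .
\end{equation}

For each parent $j$, regard $f_j=w_{ij}h_j/h_i^U$ as a polynomial in $(\eps_u^2)_{u\in U}$. It is affine in each variable, has bounded non-negative coefficients, and involves only variables with $u<j$. The linear coefficients of $\sum_jf_j$ sum to at least $\rho_0(W^2h^U)_i/h_i^U$. This is at least $c$, because $h_i^U\le2\alpha_0+(W^2h^U)_i$ and $(W^2h^U)_i\ge\alpha_0\underline w$. Furthermore,
\[
\frac{h_i}{h_i^U}\,y'\xi_i=\frac{y_3}{h_i^U}+\sum_j(y_1\eps_j^2+y_2)f_j .
\]
If \eqref{local} failed, the right side would tend to zero in probability along a sequence of such polynomials with $|y_\beta|=1$. Along a subsequence, the number of variables and the positions of the parents among them are fixed, and all coefficients converge. The limit polynomial vanishes almost surely. Since it is affine in each variable and $\eps^2$ is non-degenerate, it vanishes identically. In the limit, $\sum_jf_j$ is not constant. Differentiating with respect to $\eps_j^2$, for the last parent $j$ with $f_j\not\equiv0$, gives $y_1=0$. Then also $y_2=0$, a contradiction. This proves \eqref{local}.

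Now let $y$ be a unit eigenvector for the smallest eigenvalue of $\tilde\Xi$, and consider the event $E_\kappa=\{y'\tilde\Xi y\le\kappa\}$. The matrix $\tilde\Xi$ is bounded and $\tilde\Xi_{33}=1$. Hence $|y_\beta|\ge c$ on $E_\kappa$ if $\kappa$ is small. Choose $i$ uniformly from $\mathcal I$, resample the errors in $U_i$, and mark the new quantities by a star. Lemma \ref{l:inf}b), applied to both samples, gives $\tilde\Xi^*-\tilde\Xi\to0$ and $H^*/H\to1$ in probability. Define the leverages
\[
\ell_i=n\,\xi_i'N^{-1}(\tilde\Xi+\kappa I)^{-1}N^{-1}\xi_i,\qquad\text{so that}\qquad\sum_i\ell_i\le3n .
\]
On $E_\kappa$, by \eqref{local}, we have $|\sqrt n\,y'N^{-1}\xi_i^*|\ge c$ with conditional probability at least $c$. Apart from an event of vanishing probability, Cauchy--Schwarz with the vector $N^*N^{-1}y$ then gives $\ell_i^*\ge c/\kappa$. But the starred errors have the original law and are independent of $i$, so $E\ell_i^*\le3/\underline w$. Markov's inequality yields $P(E_\kappa)\le C\kappa+o(1)$. Finally, $\tilde\Xi\le C\Gamma$.
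\end{proof}

\subsection*{Mixed normality of the score}

Call a pair $(T_n,\Gamma_n)$ \emph{asymptotically mixed normal} if $\Gamma_n$ is tight and
\begin{equation}\label{amn}
E\big[\big\{\exp(\mathrm i\,t'T_n+\tfrac12\sigma^2t'\Gamma_nt)-1\big\}f(\Gamma_n)\big]\to0
\end{equation}
for every $t$ and every compactly supported Lipschitz function $f$. By L\'evy's continuity theorem, every subsequence then has a further subsequence along which the pair converges in law to $(\sigma\Gamma_\infty^{1/2}Z,\Gamma_\infty)$. Here $Z$ is standard normal and independent of $\Gamma_\infty$.

\begin{lemma}\label{l:clt}
Suppose that for each $\kappa>0$ there are matrices $\tilde\Gamma$, depending on the errors, with
\[
E\|J/n-\tilde\Gamma\|\le\kappa,\qquad\sum_vE\big[(1+|\eta_v|)\|\tilde\Gamma-\tilde\Gamma^v\|\big]=o(\sqrt n).
\]
Then $(S/\sqrt n,J/n)$ is asymptotically mixed normal. The same statement holds for $S_\beta$ and $J_{\beta\beta}$.
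\end{lemma}

\begin{proof}
Let $\phi$ be the characteristic function of $\eta_1$. Let $g_v$ be predictable real numbers with $\sum_vg_v^2\le K$ and $\max_v|g_v|\le o(1)$, both bounds being non-random. The partial products of
\[
\mathcal E=\prod_v\frac{e^{\mathrm ig_v\eta_v}}{\phi(g_v)}=\exp\Big(\mathrm i\sum_vg_v\eta_v+\frac{\sigma^2}2\sum_vg_v^2\Big)+o(1)
\]
are bounded by a constant $C_K$. The $v$-th factor minus one is bounded by $C|g_v|(1+|\eta_v|)$, and it has mean zero given all errors other than $\eps_v$. Write $\mathcal E-1$ as a telescoping sum. For any bounded function $F$ of the errors, we may subtract $F^v$ from $F$ in the $v$-th term. Thus
\begin{equation}\label{key}
|E[(\mathcal E-1)F]|\le C_K\sum_vE\big[|g_v|(1+|\eta_v|)\,|F-F^v|\big].
\end{equation}

Take $g_v=n^{-1/2}t'D_v1\{|D_v|\le K_n\}$, with $K_n\to\infty$ slowly. Replace $g_v$ by zero from the first index at which the sum of squares would exceed $K$. Choose $K$ larger than $1+t'\Gamma t$ for all matrices $\Gamma$ in the support of $f$. By (B), truncation at $K_n$ changes the score and its quadratic variation by $o_p(1)$. Where $f(J/n)\neq0$, the cut at $K$ is then inactive with probability tending to one. Hence the left side of \eqref{amn} equals $E[(\mathcal E-1)f(J/n)]+o(1)$. Replacing $f(J/n)$ by $F=f(\tilde\Gamma)$ costs at most $C\kappa$. The bound \eqref{key} is $K_nn^{-1/2}o(\sqrt n)$, which tends to zero for slowly growing $K_n$. Now let $\kappa\to0$.
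\end{proof}

The order of $H$ may itself be random, so the intercept needs a further argument.

\begin{lemma}\label{l:scale}
The vector $T$ is tight. If $\tau_n=o(\sqrt n)$ and $H\to\infty$ in probability, then $(T,\Gamma)$ is asymptotically mixed normal.
\end{lemma}

\begin{proof}
For real $s$, define $N_s,T_s,\Gamma_s$ like $N,T,\Gamma$, with $e^s$ in place of $H$. Let $\zeta$ be a Lipschitz probability density supported in $[-1,1]$. Let $\hat s$ equal $\log H$ plus an independent variable with density $\zeta$. Fix any sequence $s_n\to\infty$. For each $s\ge s_n$, construct $\mathcal E_s$ as in Lemma \ref{l:clt} from the predictable coefficients
\[
g_v=n^{-1/2}t_\beta'D_{v,\beta}1\{|D_{v,\beta}|\le K_n\}+e^{-s/2}t_3D_{v,3}.
\]
Put $F_s=f(\Gamma_s)\zeta(s-\log H)$. As before, the left side of \eqref{amn} for $(T_{\hat s},\Gamma_{\hat s})$, restricted to $\{\hat s\ge s_n\}$, equals
\[
\int_{s_n}^\infty E[(\mathcal E_s-1)F_s]\,ds+o(1).
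\]
We have $\int|F_s-F_s^v|ds\le C\iota(v)$. This is trivial if $\iota(v)\ge1$. Otherwise both functions vanish unless $|s-\log H^v|\le2$, and the Lipschitz bounds apply. By \eqref{key} and Lemma \ref{l:inf}a), the displayed integral is therefore bounded by
\begin{equation}\label{err}
C\big(|t_\beta|K_n\tau_n/\sqrt n+e^{-s_n/2}\big).
\end{equation}

First take $t_\beta=0$. Since $\Gamma_{\hat s}$ is tight, the continuity theorem shows that $T_3$ is tight on $\{\hat s\ge s_n\}$. On the complement, $H\le e^{s_n+1}$, and stopping the martingale gives $T_3=O_p(e^{s_n/2})$. As $s_n$ may diverge arbitrarily slowly, $T_3$ is tight.

Under the additional assumptions, choose $s_n$ with $P(\hat s\ge s_n)\to1$, and choose $K_n$ so that \eqref{err} tends to zero. Then $(T_{\hat s},\Gamma_{\hat s})$ satisfies \eqref{amn}. Since $(T,\Gamma)$ is tight, shrinking the support of $\zeta$ to zero gives the assertion.
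\end{proof}

\subsection*{The estimators}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Write $\hat\delta=\hat\vt-\vt_0$.

\emph{Step 1: consistency of $\hat\beta$.} The loss $\ell(z,\eps)=a(z)-\eta b(z)$ has mean $a(z)$ and tends to infinity as $|z|\to\infty$. It is at least $-g(\eps)$, where $g=\eps^2-1-\log\eps^2$ or $g=\eta^2/2$ is integrable. Let $\ell_K$ be its truncation to $[-K,K]$, so that $\ell\ge\ell_K-(g-K)^+$. The functions $z\mapsto E(\ell\wedge K)$ are continuous on $[-\infty,\infty]$ and increase to $a$. By compactness, for each $\kappa>0$ there is $K$ with
\[
E(g-K)^+\le\kappa,\qquad E\ell_K(z,\eps)\ge c(z^2\wedge1)-\kappa\quad\text{for all }z .
\]
The Azuma--Hoeffding inequality shows that $n^{-1}\sum_i\ell_K(z_i,\eps_i)$ differs from the average of its conditional means by $o_p(1)$, uniformly on a grid of mesh $n^{-2}$ in $\Theta$. The $z_i$ are Lipschitz in $\vt$ with constant $Cn$, since $M\le n$. Also, $\ell_K$ is bounded and, for each $\eps$, uniformly continuous in $z$. The approximation is therefore uniform on $\Theta$. From $Q(\hat\vt)\le0$ and \eqref{ident} we get $\hat\delta'\Xi\hat\delta=o_p(n)$. By Lemma \ref{l:rank}, $\hat\delta_\beta\to0$ in probability. In particular, $P(\hat\vt\in\Theta_0)\to1$.

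\emph{Step 2: a preliminary rate.} The Sobolev space of order two on the three-dimensional box $\Theta_0$ is a Hilbert space that embeds in $C(\Theta_0)$. Regard the components of $\nabla R$ as martingales in this space. Then (B) and \eqref{mart} give
\[
\sup_{\Theta_0}|\partial_\beta R|=O_p(\sqrt n),\qquad\sup_{\Theta_0}|\partial_\alpha R|=O_p(H^{3/4}).
\]
By \eqref{ident} and $Q(\hat\vt)\le0$, we have $\hat\delta'\Xi\hat\delta\le CR(\hat\vt)\le O_p(H^{1/4})|N\hat\delta|$. Lemma \ref{l:rank} yields
\begin{equation}\label{prelim}
|N\hat\delta|=O_p(H^{1/4}),\qquad|\hat\delta|=O_p(H^{-1/4}).
\end{equation}

Put $G_i=(1+|\eta_i|)B_i^2$. Since $\eta_i$ is independent of $B_i$, property (B) gives
\begin{equation}\label{ui}
\lim_{K\to\infty}\sup_n\frac1n\sum_iE[G_i^2;\ G_i>K]=0 .
\end{equation}
Now $|\hat\eta_i-\eta_i|\le CG_i(|\hat\delta_\beta|+|\hat\delta_\alpha|/h_i)$. The last factor is bounded, and its mean square over $i$ tends to zero by \eqref{prelim}. Thus $n^{-1}\sum_i\hat\eta_i^2\to\sigma^2$ in probability.

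\emph{Step 3: expansion.} We have $\nabla Q(\vt_0)=-S$ and $\nabla^2Q(\vt_0)=J-\nabla^2R(\vt_0)$. The $\beta\beta$ entries of $\nabla^2R(\vt_0)$ are $O_p(\sqrt n)$, and the others are $O_p(H^{3/4})$. By (B), Cauchy--Schwarz and \eqref{mart},
\[
\sum_iG_i=O_p(n),\qquad\sum_iG_i/h_i=O_p(\sqrt{nH}),\qquad\sum_iG_i/h_i^2=O_p(H).
\]
These sums bound the relevant third derivatives of $Q$ and first derivatives of $J(\vt)$. Hence, uniformly on $\Theta_0$,
\begin{equation}\label{hess}
\|N^{-1}\nabla^2Q(\vt)N^{-1}-\Gamma\|+\|N^{-1}J(\vt)N^{-1}-\Gamma\|=O_p(1)\big(|\vt-\vt_0|+H^{-1/4}\big).
\end{equation}
Let $K_n\to\infty$. On $\{H>K_n\}$, the estimator is an interior point with probability tending to one, by \eqref{prelim}. Taylor's formula and Lemmas \ref{l:rank} and \ref{l:scale} give, on these events,
\begin{equation}\label{full}
N\hat\delta=\Gamma^{-1}T+o_p(1),\qquad N\hat VN=\sigma^2\Gamma^{-1}+o_p(1).
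\end{equation}
On the complement, $|N\hat\delta|=O_p(K_n^{1/4})$. Since $K_n$ may diverge arbitrarily slowly, $N\hat\delta$ is tight.
\end{proof}

Let $\gamma_n=(nH)^{-1/2}\sum_i1/h_i$. On any events on which $\gamma_n\to0$, we have a second expansion:
\begin{equation}\label{dec}
\sqrt n\,\hat\delta_\beta=\Gamma_{\beta\beta}^{-1}T_\beta+o_p(1),\qquad n\hat V_{\beta\beta}=\sigma^2\Gamma_{\beta\beta}^{-1}+o_p(1).
\end{equation}
To see this, note that
\[
\frac1{\sqrt{nH}}\sum_i\frac{G_i}{h_i}\le K\gamma_n+\Big(\frac1n\sum_iG_i^21\{G_i>K\}\Big)^{1/2},
\]
so the left side is $o_p(1)$ by \eqref{ui}. Hence the $\alpha\beta$ entries of the two normalized matrices in \eqref{hess} vanish uniformly on $\Theta_0$. Their $\beta\beta$ blocks depend on $\alpha$ only through $o_p(1)$ terms. By (B) and Jensen's inequality, $J_{33}(\hat\vt)/H\ge c\,(\sum_i\omega_iB_i)^{-2}$, and the reciprocal of this bound is tight. Now expand the equation $\partial_\beta Q(\hat\vt)=0$ and use Theorem \ref{th:rate}. This proves \eqref{dec}.

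\begin{proof}[Proof of Theorem \ref{th:main}]
a) Combine \eqref{full} with Lemmas \ref{l:rank} and \ref{l:scale}. In every subsequential limit, $N\hat\delta$ is conditionally normal given $\Gamma_\infty$, with covariance $\sigma^2\Gamma_\infty^{-1}$. This covariance is the limit of $N\hat VN$. All stated statistics are unchanged by the rescaling with $N$, so they have the asserted limits. Finally, each site without parents contributes $\alpha_0^{-2}$ to $H$.

b) Changing finitely many errors changes all $h_i$ by a bounded factor. By Kolmogorov's zero-one law, $\sum_{i\ge1}h_i^{-2}$ is almost surely infinite or almost surely finite. In the first case, a) applies. In the second, Cauchy--Schwarz applied to the tails of the series gives $\gamma_n\to0$, so \eqref{dec} holds. The pair $(T_\beta,\Gamma_{\beta\beta})$ is asymptotically mixed normal by Lemma \ref{l:inf}a) and Lemma \ref{l:clt} with $\tilde\Gamma=J_{\beta\beta}/n$.
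\end{proof}

\subsection*{The square grid}

\begin{proof}[Proof of Theorem \ref{th:plane}]
Here $n=L^2$ and $\tau_n\le CL$. It suffices to argue along subsequences, and we pass to them without comment. Put $s_i(k)=\sP_i(|\Pi|\ge k)$ and $u_i(v)=\sP_i(v\in\Pi)$. The product formula for trajectories gives
\begin{equation}\label{mob}
h_i=h_i^v\{1+(x_v-1)u_i(v)^v\},\qquad u_i(v)=\frac{x_v\,u_i(v)^v}{1+(x_v-1)u_i(v)^v}.
\end{equation}
It also gives $1-s_i(k)=Z_{ik}/h_i$, where $Z_{ik}$ is a sum over paths with fewer than $k$ steps and $EZ_{ik}\le C_k$.

\emph{Step 1: long walks spread out the volatility.} Let $\Psi(z)=z/(1+z)$ and $\psi(z)=z/(1+z)^2$. Let $U_i$ be the set of ancestors of $i$ within $k\ge2$ steps. If $y>0$ does not depend on the errors in $U_i$, we claim that
\begin{equation}\label{np}
E\big[s_i(k)\,\psi(h_i/y)\big]\le C(\log k)^{-1/2}.
\end{equation}
Condition on the errors outside $U_i$. Fix $v\in U_i$, and write $z=h_i/y$ and $u=u_i(v)$. By \eqref{mob},
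\[
\frac{\partial\Psi(z)}{\partial x_v}\ge\frac{\psi(z^v)u^v}{x_v^2},\qquad\psi(z)u\le x_v\,\psi(z^v)u^v .
\]
Since $\operatorname{Cov}(-1/x_v,\eps_v^2)>0$, it follows that $\operatorname{Cov}(\Psi(z),\eps_v^2)\ge cE[\psi(z)u]$. By Bessel's inequality, the squares of these covariances have a bounded sum over $v$. There are at most $l+1$ ancestors at distance $l\le k$, and their values $u_i(v)$ sum to $s_i(l)\ge s_i(k)$. Therefore
\[
\sum_{l=1}^k\frac{(E[s_i(k)\psi(z)])^2}{l+1}\le C,
\]
which proves \eqref{np}.

Taking $y=1$ gives $E[s_i(k)/h_i]\le C(\log k)^{-1/2}$. For fixed $l$, truncation of $Z_{il}$ then shows that $E[s_i(k)(1-s_i(l))]\to0$ as $k\to\infty$, uniformly in $i$ and $n$. For $l\le k$,
\[
s_i(k)(1-s_i(k))\le s_i(k)(1-s_i(l))+s_i(l)-s_i(k).
\]
We may assume that $n^{-1}\sum_iEs_i(k)$ has a limit for each $k$. These limits decrease in $k$. Letting $n$, $k$ and $l$ tend to infinity in this order, we get
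\begin{equation}\label{dich}
\lim_{k\to\infty}\limsup_n\frac1n\sum_iE[s_i(k)(1-s_i(k))]=0 .
\end{equation}

\emph{Step 2: neighbouring walks merge.} Let $p_i(j)$ be the probability of stepping from $i$ to $j$, with $j=\dagger$ denoting a stop. Given the errors, draw an arrow independently at each site according to $p_i$. Walks that follow the arrows merge when they meet. Walks on the same antidiagonal cannot change their order.

Let $\mathcal S_k$ be the set of sites reached from some site after exactly $k$ arrows. These sets decrease in $k$. We may assume that $\nu_k=\lim_nE|\mathcal S_k|/n$ exists for all $k$. We show that $\nu_k\downarrow0$.

For a parent $j$ of $i$, we have $0\le-\log p_i(j)\le C+\log h_i-\log h_j$. The right side telescopes along rows and columns, and $E\log h_i\le\log Eh_i\le CL$. So the expected number of edges with $p_i(j)<\kappa$ is at most $Cn/\log(1/\kappa)$.

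Cut each antidiagonal into blocks of $m$ consecutive sites, with at most one shorter block. At least $(|\mathcal S_k|-n/m-2L)/m$ blocks contain two points of $\mathcal S_k$. Call a block good if $p_i(j)\ge\kappa$ on all edges within distance $m$ of it. Two points of a block have a common ancestor fewer than $m$ steps away. In a good block they therefore merge within $m$ steps with probability at least $\kappa^{2m}$. This holds conditionally on the errors and on the arrows of the later antidiagonals, which determine $\mathcal S_k$ on the block. Since $\mathcal S_{k+m}$ is the image of $\mathcal S_k$ under $m$ arrows,
\[
\nu_k-\nu_{k+m}\ge\kappa^{2m}\Big\{\frac{\nu_k-1/m}{m}-\frac{C_m}{\log(1/\kappa)}\Big\}.
\]
Letting $k\to\infty$, then $\kappa\to0$, and then $m\to\infty$ gives $\nu_k\downarrow0$.

With $u_\dagger=0$, define
\[
e_i(v)=\sum_{j,j'}p_i(j)p_i(j')\,|u_j(v)-u_{j'}(v)| .
\]
Draw $j,j'$ independently from $p_i$, and let two walks follow the arrows from there. Then $\sum_ve_i(v)$ is at most the expected size, given the errors, of the symmetric difference of the two sets of sites entered. If after $k$ arrows the walks have merged or have both stopped, this size is at most $2k$. Otherwise it is at most $4L$.

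The walks are independent until they meet. So the probability that exactly one has stopped is at most $2s_i(k+1)(1-s_i(k+1))$. If both are still moving and distinct, then $j,j'$ are the two parents of $i$, which are adjacent on an antidiagonal. Since order is preserved, the number of sites $i$ whose parents behave in this way is at most $|\mathcal S_k|$. Together with \eqref{dich}, this gives
\begin{equation}\label{coal}
\frac1n\sum_i\sum_vEe_i(v)=o(L).
\end{equation}

\emph{Step 3: mixed normality.} Define $\tilde D_i$ by restricting the expectation for $D_i$ in \eqref{rep} to $\{M<m\}$, and let $\tilde\Gamma=n^{-1}\sum_i\tilde D_i\tilde D_i'$. By Lemma \ref{l:geo}, $E\|J/n-\tilde\Gamma\|$ is uniformly small for large $m$. Let $\bar p_i$ be the law of the first move from $i$, including its type. The vector $\tilde D_i$ is a bounded Lipschitz function of the laws $\bar p_l$ within distance $m$. Hence
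\[
\|\tilde\Gamma-\tilde\Gamma^v\|\le\frac{C_m}n\sum_i\|\bar p_i-\bar p_i^v\|_1 .
\]
At most two sites have $v$ as a parent. For every other $i$, the probability of a move to $j$ equals its value at $\eps_v=0$ times
\[
\frac{1+(x_v-1)u_j(v)^v}{1+(x_v-1)u_i(v)^v},
\]
and $u_i(v)=\sum_jp_i(j)u_j(v)$. Thus $\|\bar p_i-\bar p_i^v\|_1\le x_ve_i(v)^v$. On $\{\eps_v^2\le2\}$, the second map in \eqref{mob} is bi-Lipschitz and $p_i^v\le Cp_i$. Therefore $Ee_i(v)^v\le CEe_i(v)$. By \eqref{coal} and Lemma \ref{l:clt}, the pair $(S/\sqrt n,J/n)$ is asymptotically mixed normal.

\emph{Step 4: the intercept.} Put $y=\sqrt{n/H}$ and let $\kappa_n\to0$. We claim that $\gamma_n\to0$ on $\{H\le\kappa_nn\}$. Apply \eqref{np} with $y^{U_i}$. We have $|\psi(h_i/y)-\psi(h_i/y^{U_i})|\le\iota(U_i)$, and the average of these bounds tends to zero by Lemma \ref{l:inf}b). Also, $(1-s_i(k))\psi(h_i/y)\le Z_{ik}/y$. Letting $n\to\infty$ and then $k\to\infty$, we find that $n^{-1}\sum_i\psi(h_i/y)\to0$ on $\{H\le\kappa_nn\}$. Since $n^{-1}\sum_i(y/h_i)^2=1$,
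\[
\gamma_n=\frac1n\sum_i\frac y{h_i}\le\frac{(1+K)^2}n\sum_i\psi(h_i/y)+\frac1K
\]
for every $K$. The claim follows.

Finally, let $(S/\sqrt n,J/n)$ converge in law to $(T^*,\Gamma^*)$, and note that $cH\le J_{33}\le CH$. Choose $\kappa_n\to0$ so slowly that $n\kappa_n\to\infty$ and that the indicator of $\{J_{33}>\kappa_nn\}$ converges jointly to that of $\{\Gamma^*_{33}>0\}$. Use \eqref{full} on these events and \eqref{dec} on their complements. By Lemma \ref{l:rank}, $\Gamma^*$ is invertible on $\{\Gamma_{33}^*>0\}$, and $\Gamma^*_{\beta\beta}$ is always invertible. In both cases, the limit of $\sqrt n\,\hat\delta_\beta$ is conditionally centred normal given $\Gamma^*$, and its covariance is the limit of $n\hat V_{\beta\beta}$.
\end{proof}

\subsection*{The counterexample}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Let $L$ be a power of two, and put $s=\rho_0+\lambda_0=1.2$. Consider a panel with $L$ periods. For each residue $x$ modulo $L$, there are one core unit, $m$ leaf units and one isolated unit. The integer $m$ is fixed below. All parents lie in the preceding period.
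\begin{itemize}
\item Core unit $x$ has the core units $2x$ and $2x+1$ as parents, each with weight $1/(2s)$.
\item Its leaves have core unit $x$ as their parent, with weight $1/L$.
\item An isolated unit is its own parent, with weight $1/2$.
\end{itemize}
Call this matrix $W$. Then $n=(m+2)L^2$ and $d_n=L-1$, and $(m+2)L$ sites have no parents. For each fixed real $c_*$, the matrix $e^{c_*/L}W$ satisfies (A2) for large $L$. We show that some $c_*$ works along a subsequence.

In this proof, write $T=S/L$, $\Gamma=J/L^2$ and $g=(1,1,0)'$. The isolated units are independent, stable Gaussian GARCH(1,1) series. By the law of large numbers, $\Gamma\ge c_0I$ with probability tending to one, where $c_0>0$ does not depend on $m$.

\emph{Step 1: the limit experiment.} Let $P_u$ be the law of the data with weights $W$ and parameter $\vt_0+u/L$. By \eqref{hess},
\[
\log\frac{dP_u}{dP_0}=\tfrac12u'T-\tfrac14u'\Gamma u+o_p(1)\qquad\text{under }P_0 .
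\]
Our bounds are locally uniform in the true parameter, so this log-likelihood ratio is also tight under $P_u$. The two sequences are therefore mutually contiguous. Fix a subsequence along which $(T,\Gamma)$ converges in law under $P_0$. Denote the limit by $(T_*,\Gamma_*)$, and put $\Lambda_u=\exp(\frac12u'T_*-\frac14u'\Gamma_*u)$. By Le Cam's third lemma, the limit law under $P_u$ has density $\Lambda_u$ with respect to that under $P_0$.

Under $P_u$, the normalized score and information at the true parameter are $T-\Gamma u+o_p(1)$ and $\Gamma+o_p(1)$. By \eqref{full}, the $t$ statistic for $\rho+\lambda$, centred at the true value, converges to
\[
\varphi(\Gamma_*)'(T_*-\Gamma_*u)/\sqrt2,\qquad\text{where }\varphi(\Gamma)=\Gamma^{-1}g\,(g'\Gamma^{-1}g)^{-1/2}.
\]
The vector $\varphi(\Gamma_*)$ is bounded. Put $\Phi(u)=E[\Lambda_u\varphi(\Gamma_*)]$. By (B) and Fatou's lemma, $E[\Lambda_u|T_*-\Gamma_*u|^2]\le C$. With Scheff\'e's lemma, this makes $u\mapsto\Lambda_u(T_*-\Gamma_*u)$ continuous in $L^1$. We may thus differentiate under the expectation. The limit law of the $t$ statistic under $P_u$ has mean $\sqrt2\operatorname{div}\Phi(u)$.

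\emph{Step 2: $\Phi(u)$ depends only on $g'u$.} For a core site $j$, the ratio $Z_j=h_j/Eh_j$ is an average, over backward paths of various lengths, of products of the variables $\bar A=A/EA$. The averaging weights depend on $u$ only through $g'u$. Two independent uniform paths that coincide at some time coincide $k$ steps later with probability $\max(2^{-k},1/L)$. These probabilities sum to at most two over $1\le k\le L$. Expanding $(1+0.4)^O$, where $O$ is the number of common sites, shows that its mean is at most $\sum_l0.8^l=5$.

Generate the fields for $u$ and $\tilde u$ from the same errors, where $g'u=g'\tilde u$. The variances and the covariance of the two versions of $\bar A$ all tend to $2/9<0.4$. Consequently $E(Z_j-\tilde Z_j)^2\to0$, uniformly in $j$.

We also need a lower bound for $Z_j$. Let $\nabla$ denote the gradient with respect to the variables $\log A_v$. The bound on $O$ gives $EZ_j^2\le5$ and $E[Z_j^2|\nabla\log Z_j|^2]\le C$. By the Paley--Zygmund and Markov inequalities, the set
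\[
\mathcal G=\{Z_j\ge\tfrac12,\ |\nabla\log Z_j|\le C\}
\]
has probability at least $c$, for a suitable $C$. The function $\log Z_j$ is convex in $(\log A_v)_v$, and $\log A_v$ is Lipschitz in $\eps_v$. Hence $\log Z_j\ge-\log2-C\operatorname{dist}(\eps,\mathcal G)$. By Gaussian concentration, $1/Z_j$ is tight. The bounds do not depend on $j$, nor on $u$ once $L$ is large.

It follows that $\tilde h_i/h_i\to1$ in probability, uniformly over the core sites. The same is then immediate for leaves, and it holds for isolated sites by stability. The transition probabilities of the two backward walks thus agree asymptotically. By \eqref{rep} and Lemma \ref{l:geo}, so do the two normalized information matrices. Hence $\Phi(u)$ is a function of $g'u$. In particular,
\[
E\big[\Lambda_u(g'\Gamma_*^{-1}g)^{1/2}\big]=g'\Phi(u)=f(g'u),\qquad\operatorname{div}\Phi(u)=f'(g'u),
\]
for a continuously differentiable function $f$.

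\emph{Step 3: $f$ is not constant if $m$ is large.} The constants in this step do not depend on $m$. Write $x=g'u$, and always let $L\to\infty$ first.

For $x<0$, every core site has $Eh_j/L\le C/|x|$. As $x\to-\infty$, the walk from a leaf therefore stops immediately with probability tending to one. By \eqref{rep} and Lemma \ref{l:geo}, the contribution of the leaves to $E\,g'\Gamma g$ vanishes. The other sites contribute at most $C$. Since $g'\Gamma^{-1}g\ge4/(g'\Gamma g)$, Jensen's inequality gives $\liminf_{x\to-\infty}f(x)\ge c$.

As $x\to+\infty$, we have $Eh_j/L\to\infty$ for the core sites in the second half of the periods. By the lower bound in Step 2, also $h_j/L\to\infty$ in probability. For a leaf $i$ with such a parent $j$, the vector $D_i$ is then close in mean square to $(b_j',0)'$, where
\[
b_j=\big\{(\eps_j^2,1)'+\lambda_0D_{j,\beta}\big\}/A_j .
\]
Because $0\le D_{j,1}\le C$ and $D_{j,2}\ge0$, the conditional mean of $b_jb_j'$ given the past is at least $cI$. By the martingale law of large numbers, in the limit
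\[
\Gamma\ge c_0I+cm\operatorname{diag}(1,1,0).
\]
Thus $\limsup_{x\to\infty}f(x)\le C/\sqrt m$. Fix $m$ so large that this is smaller than the lower bound at $-\infty$.

Choose $x$ with $f'(x)\ne0$, and put $c_*=x/s$. The model with weights $e^{c_*/L}W$ and parameter $\vt_0$ is the model with weights $W$ and parameter $(e^{c_*/L}\rho_0,e^{c_*/L}\lambda_0,\alpha_0)'$. Its local parameter tends to $u=c_*(\rho_0,\lambda_0,0)'$, for which $g'u=x$. The rescaling changes the normalized score and information by $o_p(1)$. Along the chosen subsequence, the $t$ statistic therefore converges to a law with mean $\sqrt2f'(x)\ne0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90, 5--43.

Carmona, P. and Hu, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. \emph{Probab. Theory Related Fields} 124, 431--457.

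Comets, F. (2017). \emph{Directed Polymers in Random Environments}. Springer.

Francq, C. and Zako\"{\i}an, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80, 821--861.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.

H{\o}lleland, S. and Karlsen, H. A. (2020). A stationary spatio-temporal GARCH model. \emph{J. Time Ser. Anal.} 41, 177--209.

Janjigian, C. and Rassoul-Agha, F. (2020). Busemann functions and Gibbs measures in directed polymer models on $\mathbb Z^2$. \emph{Ann. Probab.} 48, 778--816.

Jensen, S. T. and Rahbek, A. (2004). Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20, 1203--1226.

Le Cam, L. and Yang, G. L. (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

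McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

Newman, C. M. and Piza, M. S. T. (1995). Divergence of shape fluctuations in two dimensions. \emph{Ann. Probab.} 23, 977--1005.

Nourdin, I., Nualart, D. and Peccati, G. (2016). Quantitative stable limit theorems on the Wiener space. \emph{Ann. Probab.} 44, 1--41.

Otto, P., Do\u{g}an, O., Ta\c{s}p{\i}nar, S., Schmid, W. and Bera, A. K. (2023). Spatial and spatiotemporal volatility models: a review. arXiv:2308.13061.

Otto, P. and Schmid, W. (2021). Generalized spatial and spatiotemporal ARCH models. arXiv:2106.10477.

Pan, Y. and Pan, J. (2024). Threshold network GARCH model. \emph{J. Time Ser. Anal.} 45.

Zhou, J., Li, D., Pan, R. and Wang, H. (2020). Network GARCH model. \emph{Statist. Sinica} 30, 1723--1740.

\endgroup
\end{document}
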